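# ON LONG STEPS IN PROJECTION ITERATIONS FOR INVERSE-STRONGLY MONOTONE MAPPINGS: A PRODUCT RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity scheme of Cho and Kang for $\mu$-inverse-strongly monotone mappings uses projection steps smaller than $2\mu$. We ask how far this bound can be exceeded when every iteration performs a fixed list of steps for one mapping, each step being short (equal to $\mu$) or long (at least $(2+\delta)\mu$). We attach an explicit number $\Theta$ to the list. If the long steps form $k$ runs, the list begins with its longest block of short steps, and $\Theta\le\delta^2/(36k^3)$, then the scheme converges strongly. If $\Theta$ exceeds a constant depending only on $\delta$ and every block has at least four short steps, then there is a solvable finite-dimensional problem on which the scheme stalls at a non-solution. In particular, up to constants depending on $\delta$, consecutive long steps $\lambda_1,\dots,\lambda_M$ require $\prod_j(\lambda_j/\mu-1)^2$ short steps in the worst case. For unconstrained linear problems the corresponding sum suffices.

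*Key Words:* Inverse-strongly monotone mapping, long step, nonexpansive mapping, periodic orbit, variational inequality.

*Mathematics Subject Classification:* 47H05, 47H09, 47J25.

## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. For $A:K\to H$, we write $VI(K,A)$ for the set of all $u\in K$ with

$$\langle Au,v-u\rangle\ge0,\quad\forall v\in K.\tag{1.1}$$

For every $\lambda>0$, this is the fixed point set of $J_\lambda=P_K(I-\lambda A)$. We use the following notions.

(1) $A$ is *$\mu$-inverse-strongly monotone*, where $\mu>0$, if $\langle x-y,Ax-Ay\rangle\ge\mu\|Ax-Ay\|^2$ for all $x,y\in K$.

(2) A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\alpha$-Lipschitz for some $\alpha\in(0,1)$. The fixed point set of $S$ is denoted by $F(S)$.

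(3) The *normal cone* at $x\in K$ is $\mathcal N_K(x)=\{w:\langle w,x-v\rangle\ge0,\ \forall v\in K\}$. The *tangent residual* (see [7]) is $r(x)=\inf\{\|Ax+w\|:w\in\mathcal N_K(x)\}$.

To approximate a point of $F(S)\cap VI(K,A)$, Iiduka and Takahashi [13] anchored a weakly convergent method of Takahashi and Toyoda [20] and obtained the strongly convergent process

$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)SJ_{\lambda_n}x_n.\tag{1.2}$$

Yao and Yao [21] then took two projection steps in each iteration:

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSJ_{\lambda_n}J_{\lambda_n}x_n.\tag{1.3}$$

For nonexpansive self-mappings $T_1,T_2,\dots$ of $K$, put

$$U_{n,n+1}=I,\qquad U_{n,i}=\gamma_iT_iU_{n,i+1}+(1-\gamma_i)I\quad(1\le i\le n),\qquad W_n=U_{n,1}.\tag{1.4}$$

**Lemma 1.1.** ([19]) *If $\bigcap_iF(T_i)\ne\emptyset$ and $0<\gamma_i\le b<1$, then $Wx=\lim_nW_nx$ exists for all $x\in K$, and $F(W)=\bigcap_iF(T_i)$.*

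Cho and Kang [8] allowed the two steps to have different sizes and different operators. For a single operator and a contraction $f$, their process is

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nJ_{\lambda_n}J_{\eta_n}x_n.\tag{1.5}$$

Their condition (e) confines $\lambda_n$ and $\eta_n$ to a compact subinterval of $(0,2\mu)$. Once the steps within an iteration may differ, however, the short ones might compensate for others that violate this condition. We study how much compensation is needed.

Steps above $2\mu$ have been justified in several settings. Steps below $4\mu$ are admissible if each is under-relaxed [2, 10]. Random relaxations may exceed the classical bound if a condition holds in expectation [9]. For gradients of convex functions, suitably placed long steps accelerate convergence [1, 12], also under constraints [5], and the limits of that acceleration are known [14, 22]. As far as we know, the interaction of several deterministic long steps has not been determined for operators that are neither linear nor gradients.

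Fix $\delta\in(0,1]$. Call a step $\lambda$ *short* if $\lambda=\mu$ and *long* if $\lambda\ge(2+\delta)\mu$. A *sweep* is a list $\lambda_1,\dots,\lambda_m$ consisting, for $i=1,\dots,k$ in turn, of a block of $N_i\ge1$ short steps followed by a nonempty run of long steps. We consider the process

$$x_1\in K,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nVx_n,\qquad V=J_{\lambda_m}\cdots J_{\lambda_1}.\tag{1.6}$$

Put $N=N_1+\dots+N_k$, and let $\Lambda_i$ be the product of the numbers $\lambda/\mu-1$ over the $i$th run. Let $N(i,j)$ count the short steps met when going cyclically forward from run $i$ to run $j$. Thus $N(i,i)=N$, and for $i<j$ we have $N(i,j)=N_{i+1}+\dots+N_j$ and $N(j,i)=N-N(i,j)$. Define

$$\Theta=\max_{1\le s\le k}\ \max_{i_1<\dots<i_s}\left(\prod_{l=1}^s\frac{\Lambda_{i_l}^2}{N(i_l,i_{l+1})}\right)^{1/s},\qquad i_{s+1}=i_1.\tag{1.7}$$

Theorem 2.1 gives convergence when $\Theta\le\delta^2/(36k^3)$ and $N_1$ is the largest block. Theorem 2.2, our main result, gives a counterexample when $\Theta\ge10^6(8/\delta)^9$ and all $N_i\ge4$. For such sweeps, with $k$ and $\delta$ fixed, $\Theta$ therefore locates the boundary of convergence up to a constant factor, whatever the number and size of the long steps.

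The counterexample draws on three earlier ideas. Opening a new direction at each of several selected long steps is a device from the lower bounds for gradient descent; see [22] and the works discussed there. Cycles of first-order methods are obtained by interpolation in [11]. Binomial averages of a shift are a standard test case for Mann iterations; see [3]. The additional ingredient here is a family of periodic sequences, each of which violates inverse-strong monotonicity at one time and has a surplus at another. We combine them so that every violation is covered by a surplus.

Besides the demiclosedness principle and Opial's lemma (see [4]), we need three lemmas.

**Lemma 1.2.** ([18]) *Let $s_n\ge0$, $a_n\in(0,1)$, $\sum a_n=\infty$ and $s_{n+1}\le(1-a_n)s_n+a_nb_n$. Suppose that $\limsup_jb_{n_j}\le0$ for every subsequence with $\liminf_j(s_{n_j+1}-s_{n_j})\ge0$. Then $s_n\to0$.*

**Lemma 1.3.** ([15]) *A nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.*

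**Lemma 1.4.** *Let $A:K\to H$ be $1$-inverse-strongly monotone, let $\lambda>0$ and $x,y\in K$, and write $x^+=J_\lambda x$, $y^+=J_\lambda y$. Then*

(i) $\|x^+-y^+\|^2\le\|x-y\|^2-(1-\frac\lambda2)\|(x-x^+)-(y-y^+)\|^2$;

(ii) $\|x-x^+\|\le\lambda r(x)$ *and* $r(x^+)\le\max\{1,\lambda-1\}\,\|x-x^+\|/\lambda$;

(iii) $\|x^+-p\|^2\le\|x-p\|^2+2\lambda(\lambda-2)r(x)^2$ *if $\lambda\ge2$ and $p\in VI(K,A)$.*

*Proof.* (i) Put $e=(x-x^+)-(y-y^+)$ and $a=Ax-Ay$. Firm nonexpansiveness of $P_K$ gives $\langle e-\lambda a,x^+-y^+\rangle\ge0$. Hence

$$\begin{aligned}\|x-y\|^2-\|x^+-y^+\|^2&=\|e\|^2+2\langle e,x^+-y^+\rangle\\&\ge\|e\|^2+2\lambda(\|a\|^2-\langle a,e\rangle)\ge(1-\tfrac\lambda2)\|e\|^2.\end{aligned}$$

(ii) The projection inequality and the definition of $r$ give

$$\|x-x^+\|^2\le\lambda\langle Ax,x-x^+\rangle\le\lambda r(x)\|x-x^+\|.\tag{1.8}$$

Since $(x-\lambda Ax-x^+)/\lambda\in\mathcal N_K(x^+)$, we also have $\lambda r(x^+)\le\|(I-\lambda A)x-(I-\lambda A)x^+\|$. The mapping $I-\lambda A$ is $\max\{1,\lambda-1\}$-Lipschitz, because $\|x-y-\lambda a\|^2\le\|x-y\|^2+\lambda(\lambda-2)\|a\|^2$ and $\|a\|\le\|x-y\|$.

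(iii) For $\lambda\le4$, combine (i) at $y=p$ with (ii). For $\lambda\ge4$, use $\langle Ax,x-p\rangle\ge0$ and (1.8) to obtain

$$\begin{aligned}\|x^+-p\|^2-\|x-p\|^2&\le-\|x-x^+\|^2-2\lambda\langle Ax,x^+-p\rangle\\&\le-\|x-x^+\|^2+2\lambda r(x)\|x-x^+\|\le\lambda^2r(x)^2,\end{aligned}$$

and note that $\lambda^2\le2\lambda(\lambda-2)$. ∎

## 2. Main results

We begin with the positive result. Replacing $A$ by $\mu A$ and $\lambda_j$ by $\lambda_j/\mu$, we may take $\mu=1$ in the proofs.

**Theorem 2.1.** *Let $A:K\to H$ be $\mu$-inverse-strongly monotone, let $f:K\to K$ be a contraction, and let $T_1,T_2,\dots$ be nonexpansive self-mappings of $K$ with $F=\bigcap_iF(T_i)\cap VI(K,A)\ne\emptyset$. Let $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$ satisfy*

(a) $\alpha_n+\beta_n+\gamma_n=1$;

(b) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(c) $0<\liminf\beta_n\le\limsup\beta_n<1$.

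*Suppose that the sweep satisfies one of the conditions*

(e1) $N_i\ge8\Lambda_i^2$ *for every $i$;*

(e2) $N_1=\max_iN_i$ *and* $\Theta\le\delta^2/(36k^3)$.

*Then the sequence (1.6) converges strongly to the point $x^*=P_Ff(x^*)$. Moreover, for each $x\in K$ the sequence $\{V^nx\}$ converges weakly to a point of $VI(K,A)$.*

*Proof.* Write $J=J_1$ and $\rho(x)=\|x-Jx\|$. The main task is to prove

$$\|Vx-p\|^2\le\|x-p\|^2-\tfrac14\rho(x)^2,\quad\forall x\in K,\ p\in VI(K,A).\tag{2.1}$$

First, we estimate one run. By Lemma 1.4(ii),

$$r(Jy)\le\rho(y)\le r(y),\quad\forall y\in K.\tag{2.2}$$

Let $R_i$ be the composition of the steps $1+L_1,\dots,1+L_M$ of the $i$th run. If the run starts at $y$, the tangent residual before its $l$th step is at most $L_1\cdots L_{l-1}r(y)$. For $\lambda=1+L_l$ we have $\lambda(\lambda-2)=L_l^2-1$ and $\lambda\le3(L_l-1)/\delta$. The bounds of Lemma 1.4 therefore telescope, and we get

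$$\|R_iy-p\|^2\le\|y-p\|^2+2\Lambda_i^2r(y)^2,\qquad\|R_iy-y\|\le\frac3\delta\Lambda_ir(y).\tag{2.3}$$

Let $w_1=J^{N_1}x$, $w_{i+1}=J^{N_{i+1}}R_iw_i$ and $r_i=r(w_i)$. Put $\Sigma=\sum_{l=0}^{N_1-1}\rho(J^lx)^2$. Then $\Sigma\ge\rho(x)^2$, and $\Sigma\ge N_1r_1^2$ by (2.2). Lemma 1.4(i) and (2.3) yield

$$\|Vx-p\|^2\le\|x-p\|^2-\tfrac12\Sigma+2\sum_{i=1}^k\Lambda_i^2r_i^2.\tag{2.4}$$

Under (e1) with $k=1$, this gives (2.1). Under (e1) with general $k$, apply that case to each factor $R_iJ^{N_i}$.

Next, assume (e2). For $y,y'\in K$ and integers $a\ge0$, $b\ge1$, we have

$$r(J^{a+b}y')\le r(J^ay)+\sqrt{2/b}\,\|y'-y\|.\tag{2.5}$$

Indeed, by Lemma 1.4(i), some $l\in\{a,\dots,a+b-1\}$ satisfies $\|(I-J)J^ly'-(I-J)J^ly\|^2\le2\|y'-y\|^2/b$. By (2.2), $r(J^{a+b}y')\le\rho(J^ly')$ and $\rho(J^ly)\le r(J^ay)$.

Fix $j\le k$. Set $a_j=0$, and for $i<j$ set

$$b_i=\Big\lceil\frac{N(i,j)}{2k}\Big\rceil,\qquad a_i=N(i,j)-(b_i+\dots+b_{j-1}).$$

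If $N(i,j)\le2k$, the sum in parentheses equals $j-i\le N(i,j)$. Otherwise each of its terms is at most $N(i,j)/k$. Thus $a_i\ge0$ in both cases. Since $a_i+b_i=a_{i+1}+N_{i+1}$, formulas (2.5) and (2.3) give

$$r(J^{a_{i+1}}w_{i+1})\le r(J^{a_i}w_i)+\frac{D\Lambda_ir_i}{\sqrt{N(i,j)}},\qquad D=\frac{6\sqrt k}\delta.$$

Summing over $i<j$, we obtain

$$r_j\le r_1+D\sum_{i<j}\frac{\Lambda_ir_i}{\sqrt{N(i,j)}}.$$

By induction on $j$,

$$\Lambda_jr_j\le r_1\sum_{s\ge1}\ \sum_{i_1<\dots<i_s=j}\frac{D^{s-1}\Lambda_{i_1}\cdots\Lambda_{i_s}}{\sqrt{N(i_1,i_2)\cdots N(i_{s-1},i_s)}}.$$

By (1.7) and $N(i_s,i_1)\le N$, each fraction is at most $D^{s-1}\Theta^{s/2}\sqrt N$. Condition (e2) gives $kD\sqrt\Theta\le1$ and $N\le kN_1$. Hence

$$\sum_{j=1}^k\Lambda_jr_j\le r_1\sqrt N\sum_{s\ge1}\frac{k^s}{s!}D^{s-1}\Theta^{s/2}\le2k\sqrt{N\Theta}\,r_1\le\tfrac13\sqrt{N_1}\,r_1.$$

The last term of (2.4) is therefore at most $\frac29\Sigma$, and (2.1) follows.

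Finally, we derive convergence from (2.1). The first step of the sweep is short, so (2.2) and Lemma 1.4(ii) give $\|Vx-x\|\le C\rho(x)$, with $C$ depending only on the sweep. By (2.1), the sequence $\{V^nx\}$ is Fejér monotone with respect to $VI(K,A)=F(J)$, and $\rho(V^nx)\to0$. Its weak convergence follows from demiclosedness and Opial's lemma.

Let $\alpha$ be the coefficient of $f$ and put $s_n=\|x_n-x^*\|^2$. Since $\|W_nVx_n-x^*\|\le\|x_n-x^*\|$, induction gives

$$\|x_n-x^*\|\le\max\Big\{\|x_1-x^*\|,\frac{\|f(x^*)-x^*\|}{1-\alpha}\Big\}.$$

Expanding the square in two ways, we obtain

$$s_{n+1}\le s_n+\alpha_n\|f(x_n)-x^*\|^2-\tfrac14\gamma_n\rho(x_n)^2-\beta_n\gamma_n\|x_n-W_nVx_n\|^2,\tag{2.6}$$

$$s_{n+1}\le(1-(1-\alpha)\alpha_n)s_n+2\alpha_n\langle f(x^*)-x^*,x_{n+1}-x^*\rangle.\tag{2.7}$$

By (a)–(c), $\inf\gamma_n>0$ and $\bar\gamma=\sup\gamma_n<1$. From (1.4) we have $\|Wx-W_nx\|\le2\bar\gamma^{\,n}\|x-x^*\|$.

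Take a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$. Along it, (2.6) gives $\rho(x_n)\to0$ and $x_n-W_nVx_n\to0$. Consequently $Vx_n-x_n$, $x_n-Wx_n$ and $x_{n+1}-x_n$ also tend to $0$ along it. By demiclosedness and Lemma 1.1, its weak cluster points lie in $F$. Thus the inner product in (2.7) has nonpositive upper limit along this subsequence, and Lemma 1.2 gives $s_n\to0$. ∎

We now show that a bound on $\Theta$ is necessary.

**Theorem 2.2.** *Suppose that the sweep satisfies $N_i\ge4$ for all $i$ and*

$$\Theta\ge C_\delta:=10^6(8/\delta)^9.$$

*Then there are a Euclidean space $H$ of dimension at most $m$, a $\mu$-inverse-strongly monotone mapping $A:H\to H$ with $A^{-1}0\ne\emptyset$, and a point $x\in H$ such that*

$$Vx=x,\qquad Ax\ne0.$$

*Hence, for $K=H$, $T_i=I$, $f\equiv x$ and $x_1=x$, the sequence (1.6) is constant and lies outside $F\neq\emptyset$, for all weights satisfying* (a).

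*Proof.* We read the times $j=1,\dots,m$ modulo $m$, and intervals of times are taken in the forward direction. A *loop* in a Hilbert space is a family $(z_j,g_j)$ with

$$z_{j+1}=z_j-\lambda_jg_j\quad\text{for all }j.$$

For a loop, put

$$y_j=z_j-g_j,\qquad Q(j,l)=\langle g_j-g_l,y_j-y_l\rangle.$$

At a short step, $z_{j+1}=y_j$. Let $\chi_\theta(j,l)$ equal $1$ if $\theta\in\{j,l\}$ and $0$ otherwise. We say that a loop has *gain $\Gamma>0$ from time $\theta$ to time $\theta'$* if

$$Q(j,l)\ge\Gamma\chi_{\theta'}(j,l)-\chi_\theta(j,l),\quad\forall j\ne l.\tag{2.8}$$

Let $\sigma_i$ be the time of the next-to-last short step before run $i$, and let $\tau_i$ be the time of the first short step after it. Put $\kappa=\delta/8\le1/8$.

**Step 1.** *For any runs $i,i'$, possibly equal, there is a loop with gain $1/(504N(i,i'))$ from $\tau_i$ to $\sigma_{i'}$.*

Write $\tau=\tau_i$, $\sigma=\sigma_{i'}$ and $d=N(i,i')\ge4$. Let $E$ be the bilateral shift on $\ell^2(\mathbb Z)$, let $e_0$ be a standard basis vector, and put

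$$G=\tfrac12(I-E),\qquad Y=\tfrac12(I+E)=I-G,\qquad v_l=Y^le_0.$$

Since $E$ is unitary,

$$\langle Gu,Yu'\rangle=-\langle Gu',Yu\rangle\quad\text{for all }u,u'.\tag{2.9}$$

The numbers $c_l(q)=\langle v_l,E^qv_l\rangle=4^{-l}\binom{2l}{l+q}$ are even in $q$ and nonincreasing in $|q|$. Hence, for $q\ge0$,

$$\langle Gv_l,E^qYv_l\rangle=\tfrac14\big(c_l(q+1)-c_l(q-1)\big)\le0.$$

For $l'>l$, the vector $v_{l'}$ is a convex combination of the vectors $E^qYv_l$ with $q\ge0$. Let $\mathcal D$ be the set of finite or countable convex combinations of $I,E^{-1},E^{-2},\dots$. It is closed under products, and the last inequality implies

$$\langle GDv_l,v_{l'}\rangle\le0,\quad\forall D\in\mathcal D,\ l'>l.\tag{2.10}$$

For a long step $\lambda$, we have

$$(I-\lambda G)^{-1}=\sum_{q\ge0}\frac2\lambda\Big(1-\frac2\lambda\Big)^qE^{-q-1}\in\mathcal D.\tag{2.11}$$

This allows the loop to pass through the intermediate runs without loss.

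Let $D_0$ be the product of the inverses (2.11) over all long steps between $\tau$ and $\sigma$. Define

$$z_{\tau+1}=D_0v_{d+1},\qquad g_j=Gz_j\quad(\tau<j<\sigma).$$

There are $d-3$ short steps strictly between $\tau$ and $\sigma$, and step $\sigma-1$ is one of them. Therefore $z_\sigma=v_{2d-2}=:v$. Moreover, each $z_j$ with $\tau<j<\sigma$ has the form $Dv_l$, where $D\in\mathcal D$ and $d+1\le l\le2d-3$. By (2.10),

$$\langle g_j,v\rangle\le0,\qquad\langle g_j,Yv\rangle\le0\qquad(\tau<j<\sigma).\tag{2.12}$$

Put $h=Gv$ and define

$$g_\sigma=\tfrac23h,\qquad g_{\sigma+1}=\tfrac13h,\qquad g_j=0\quad(\sigma+1<j<\tau).$$

Then $z_\tau=v-h=Yv$. We close the loop by setting $g_\tau=Yv-z_{\tau+1}$.

If $j$ and $l$ both lie strictly between $\tau$ and $\sigma$, then $Q(j,l)=0$ by (2.9). At a time $l$ with $\sigma\le l<\tau$, we have $(y_l,g_l)=(v-sh,th)$, where $(s,t)$ is $(\frac23,\frac23)$ at $\sigma$, is $(1,\frac13)$ at $\sigma+1$, and is $(1,0)$ afterwards. For such $l$ and for $\tau<j<\sigma$, formulas (2.9) and (2.12) give

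$$Q(j,l)=t(1-s)\|h\|^2-(1-s)\langle g_j,v\rangle-(s-t)\langle g_j,Yv\rangle\ge t(1-s)\|h\|^2.$$

For two times in $[\sigma,\tau)$ we have $Q=-(s-s')(t-t')\|h\|^2$. It follows that $Q\ge\frac19\|h\|^2\chi_\sigma$ on all pairs of distinct times other than $\tau$.

Put $w=\|v_{d+1}\|$. All $y_j$, and all $g_j$ with $j\ne\tau$, have norm at most $w$, while $\|g_\tau\|\le2w$. Thus $Q(\tau,j)\ge-6w^2$. Since $\|h\|\le w$, we conclude that

$$Q\ge\tfrac19\|h\|^2\chi_\sigma-7w^2\chi_\tau$$

on all pairs of distinct times.

Now $\|v_{l+1}\|^2=\frac{2l+1}{2l+2}\|v_l\|^2$, so $l\|v_l\|^2$ is nondecreasing. Hence $\|v\|^2\ge w^2/2$ and

$$\|h\|^2=\|v\|^2-\|Yv\|^2=\frac{\|v\|^2}{4d-2}\ge\frac{w^2}{8d}.$$

Dividing the loop by $\sqrt7\,w$ proves Step 1.

**Step 2.** *If $\Lambda_i\ge36\kappa^{-3}$, there is a loop in $\mathbb R$ with gain $\kappa^9\Lambda_i^2/1458$ from $\sigma_i$ to $\tau_i$.*

Write $\sigma=\sigma_i$ and $\tau=\tau_i$. Let $\psi$ be the odd function with

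$$\psi(z)=\min\{1,\kappa\max\{z-\tfrac12,0\}\},\quad z\ge0.$$

Both $\psi(z)$ and $z-\psi(z)$ are nondecreasing. Also $|\psi(z)|\le\min\{1,\kappa|z|\}$ and $|z-\psi(z)|\le|z|$.

Start from $z_{\sigma+1}=1$ and go once around the period, with $g_j=z_j-y_j$ and

$$y_j=\psi(z_j)\quad(j\ne\tau,\sigma),\qquad y_\tau=2\kappa z_\tau,\qquad y_\sigma=1.$$

Step $\sigma$ is short, so this is a loop. Call the times other than $\tau$ and $\sigma$ *regular*. For two regular times, $Q\ge0$.

We first estimate $a=|z_\tau|$. Let the run consist of the steps $1+L_1,\dots,1+L_M$, and put $\zeta_l=|z_{\sigma+2+l}|$. Then $\zeta_0=\kappa/2$ and $\zeta_M=a$. A step $1+L$ sends $z$ to $-Lz+(1+L)\psi(z)$. With $\epsilon_l=\min\{\kappa,1/\zeta_l\}$, we therefore have

$$\zeta_{l+1}\ge L_{l+1}(1-2\epsilon_l)\zeta_l\ge(1+8\kappa)(1-2\kappa)\zeta_l\ge(1+4\kappa)\zeta_l.\tag{2.13}$$

As $\log(1+4\kappa)\ge3\kappa$, at most $1+\log(2/\kappa^2)/(3\kappa)$ indices satisfy $\zeta_l<1/\kappa$. By (2.13), the remaining $\epsilon_l$ sum to at most $\frac14+\kappa$. Hence

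$$\sum_l\epsilon_l\le\tfrac13\log(2/\kappa^2)+\tfrac12.$$

Using $1-2\epsilon\ge e^{-3\epsilon}$ for $0\le\epsilon\le\frac18$ in the first inequality of (2.13), we obtain

$$a\ge\frac\kappa2\cdot\frac{\kappa^2}2e^{-3/2}\Lambda_i\ge\frac{\kappa^3\Lambda_i}{18}\ge2.\tag{2.14}$$

The steps $\tau,\dots,\tau+3$ are short, and $\sigma$ is not reached before $\tau+2$. Until $\sigma$ is reached, the successive values satisfy

$$|z_{\tau+1}|=2\kappa a,\qquad|z_{\tau+2}|\le1,\qquad|z_{\tau+3}|\le\kappa/2,\qquad z_j=0\ \text{ from }\tau+4\text{ on}.$$

In particular $|z_\sigma|\le1$, so $-2\le g_\sigma\le0$. Together with (2.13) and (2.14), these bounds show that every regular time satisfies

$$|z_j|\le\frac a{1+4\kappa}\le\Big(1-\frac83\kappa\Big)a.$$

For regular $j$, the differences $y_\tau-y_j$ and $g_\tau-g_j$ thus have the sign of $z_\tau$, and their moduli are at least $\kappa a$ and $\frac23\kappa a$, respectively. Hence $Q(\tau,j)\ge\frac23\kappa^2a^2$.

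Next, for regular $j$ we have $Q(\sigma,j)=(g_j-g_\sigma)(y_j-1)$. This vanishes if $y_j=1$. Otherwise $-2\le y_j-1<0$ and $g_j\le\frac1\kappa+\frac12$, so $Q(\sigma,j)\ge-\frac2\kappa-5\ge-\frac3\kappa$.

For the remaining pair,

$$Q(\sigma,\tau)=\big((1-2\kappa)z_\tau-g_\sigma\big)(2\kappa z_\tau-1)\ge\tfrac32\kappa a^2-a-2\ge\tfrac12\kappa a^2-\frac1{4\kappa}-2.$$

Altogether, $Q\ge\frac23\kappa^2a^2\chi_\tau-\frac3\kappa\chi_\sigma$ on all pairs of distinct times. Multiplying the loop by $\sqrt{\kappa/3}$ and using (2.14) proves Step 2.

**Step 3.** *There is a nonconstant loop with $Q\ge0$.*

Since $\Theta\ge C_\delta$, there are $i_1<\dots<i_s$ with

$$\prod_{l=1}^s\frac{\Lambda_{i_l}^2}{C_\delta N(i_l,i_{l+1})}\ge1.\tag{2.15}$$

Choose $s$ minimal. Then every selected run satisfies $\Lambda_i^2\ge C_\delta$. This is clear for $s=1$. For $s\ge2$, deleting a selected run $i$ with neighbouring counts $N',N''\ge4$ multiplies the product by

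$$\frac{C_\delta}{\Lambda_i^2}\cdot\frac{N'N''}{N'+N''},$$

which would exceed $1$ if $\Lambda_i^2<C_\delta$. So Step 2 applies to every selected run.

Steps 1 and 2 provide loops along the closed chain of times

$$\sigma_{i_1}\to\tau_{i_1}\to\sigma_{i_2}\to\dots\to\tau_{i_s}\to\sigma_{i_1}.$$

Denote these times by $\theta_1,\dots,\theta_{2s+1}=\theta_1$ and the gains by $\Gamma_1,\dots,\Gamma_{2s}$. Since $504\cdot1458<10^6$, inequality (2.15) gives $\Gamma_1\cdots\Gamma_{2s}\ge1$.

Put $\omega_l=\Gamma_1\cdots\Gamma_{l-1}$, multiply the $l$th loop by $\sqrt{\omega_l}$, and form the orthogonal direct sum. The result is a nonconstant loop, and by (2.8) it satisfies

$$Q\ge\sum_{l=1}^{2s}\big(\omega_{l+1}\chi_{\theta_{l+1}}-\omega_l\chi_{\theta_l}\big)=(\omega_{2s+1}-1)\chi_{\theta_1}\ge0$$

on all pairs of distinct times.

**Step 4.** *Construction of $A$.*

Let $H$ be the span of the points $z_1,\dots,z_m$ of this loop. It contains every $g_j$. Since

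$$\|(z_j-2g_j)-(z_l-2g_l)\|^2=\|z_j-z_l\|^2-4Q(j,l),$$

the assignment $z_j\mapsto z_j-2g_j$ is well defined and nonexpansive. Extend it to $H$ by Lemma 1.3, and compose the extension with the projection onto a closed ball containing all the points $z_j-2g_j$. This gives a nonexpansive extension $S$, which has a fixed point by Brouwer's theorem.

The mapping $A=\frac12(I-S)$ is $1$-inverse-strongly monotone, has a zero, and satisfies $Az_j=g_j$. Thus $x=z_1$ satisfies $Vx=x$. If $Ax$ were $0$, the loop would be constant. ∎

For one run, $\Theta=\Lambda_1^2/N$, and the two theorems give the product rule.

**Corollary 2.3.** *Let the sweep consist of $N$ short steps followed by the long steps $(1+L_1)\mu,\dots,(1+L_M)\mu$. If $N\ge8\prod_lL_l^2$, then (1.6) converges strongly under the remaining assumptions of Theorem 2.1. If $4\le N\le C_\delta^{-1}\prod_lL_l^2$, then it stalls at a non-solution for some solvable problem.*

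Two long steps also interact when they are far apart.

**Corollary 2.4.** *There are absolute constants $c,C>0$ with the following property. Let the sweep consist of $N_1$ short steps, a step $(1+L_1)\mu$, $N_2$ short steps and a step $(1+L_2)\mu$, where $L_1,L_2\ge2$ and $N_1\ge N_2\ge4$. Put*

$$X=L_1^2+L_2^2+\frac{L_1^2L_2^2}{N_2}.$$

*Then condition* (e2) *of Theorem 2.1 holds if $N_1\ge CX$, and the conclusion of Theorem 2.2 holds if $N_1\le cX$.*

*Proof.* Take $\delta=1$ and $k=2$. Then $N_1\le N\le2N_1$ and

$$\Theta=\max\Big\{\frac{L_1^2}N,\ \frac{L_2^2}N,\ \frac{L_1L_2}{\sqrt{N_1N_2}}\Big\}.$$

In the first case $\Theta\le\max\{C^{-1},C^{-1/2}\}$. In the second, $\Theta\ge\min\{(6c)^{-1},(3c)^{-1/2}\}$. Choose $C$ large and $c$ small. ∎

Far fewer short steps suffice for unconstrained linear and gradient problems.

**Proposition 2.5.** *Let $K=H$ and let the sweep be as in Corollary 2.3. In Theorem 2.1, conditions* (e1) *and* (e2) *may be replaced by either of the following:*

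(i) *$A$ is linear and $N\ge1+\sum_l(L_l^2-1)$;*

(ii) *$A$ is the gradient of a convex function $\phi$ and $N\ge3\prod_lL_l$.*

*Proof.* It suffices to verify (2.1).

(i) The linear mapping $S=I-2A$ is nonexpansive, and $V=q(S)J$, where $q$ is the product of the polynomials $1-\frac{\lambda_j}2+\frac{\lambda_j}2z$ for $2\le j\le m$. With $t=\sin^2(\theta/2)$,

$$|q(e^{\mathrm i\theta})|^2=(1-t)^{N-1}\prod_l\big(1+(L_l^2-1)t\big)\le\exp\Big(t\Big(1-N+\sum_l(L_l^2-1)\Big)\Big)\le1.$$

Von Neumann's inequality [17], applied in the complexification of $H$, gives $\|q(S)\|\le\max_{|z|=1}|q(z)|\le1$. Since $q(S)p=p$, Lemma 1.4(i) yields (2.1).

(ii) For a convex function with $1$-Lipschitz gradient, we have

$$\phi(Jy)\le\phi(y)-\tfrac12\|Ay\|^2,\qquad\langle Ay,y-p\rangle\ge\phi(y)-\phi(p)+\tfrac12\|Ay\|^2.$$

Hence, for $0\le l<N$,

$$\|J^lx-p\|^2-\|J^{l+1}x-p\|^2\ge2\big(\phi(J^lx)-\phi(p)\big)\ge\sum_{j=l}^{N-1}\rho(J^jx)^2.$$

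The short steps therefore decrease the squared distance to $p$ by at least

$$\Sigma'=\sum_{j=0}^{N-1}(j+1)\rho(J^jx)^2\ge\tfrac12N^2r(J^Nx)^2.$$

By (2.3), the run increases it by at most $\frac49\Sigma'$. Since $\Sigma'\ge\rho(x)^2$, this proves (2.1). ∎

**Remark 2.6.** Consider $M$ consecutive steps of size $3\mu$ on $K=H$. They are compensated by $3M+1$ short steps for linear mappings and by $3\cdot2^M$ for gradients. For general inverse-strongly monotone mappings, the number required has exact order $4^M$. The arrangement of the steps, which is irrelevant for linear mappings, matters here: by (e1), $32M$ short steps suffice if the long steps are evenly spaced.

**Remark 2.7.** We do not claim that the numerical constants, the powers of $\delta$ or the factor $k^3$ are optimal. Theorem 2.2 does not cover blocks of fewer than four short steps, and neither theorem treats steps in $(0,2\mu]$ other than $\mu$.

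We close with an application to strict pseudo-contractions. For $\nu\in[0,1)$, a mapping $S:H\to H$ is a *$\nu$-strict pseudo-contraction* if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\nu\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in H.$$

Equivalently, $I-S$ is $\frac{1-\nu}2$-inverse-strongly monotone; see [6]. If $F(S)\ne\emptyset$, the Mann iteration

$$z_{j+1}=(1-t_j)z_j+t_jSz_j\tag{2.16}$$

converges weakly provided that $0<t_j<1-\nu$ and $\sum_jt_j(1-\nu-t_j)=+\infty$; see [16]. The series condition alone is insufficient, even when the upper bound on $t_j$ is violated only slightly and rarely.

**Theorem 2.8.** *Let $\nu\in[0,1)$ and $\varepsilon>0$. There is a periodic sequence $\{t_j\}$ with the two values $\frac{1-\nu}2$ and $1-\nu+\varepsilon$ such that*

(i) *the larger value has frequency less than $\varepsilon$;*

(ii) $\sum_jt_j(1-\nu-t_j)=+\infty$;

(iii) *for some $\nu$-strict pseudo-contraction $S$ of a Euclidean space with $F(S)\ne\emptyset$, the iteration (2.16) has a nonconstant periodic orbit.*

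*Proof.* Put $\mu=\frac{1-\nu}2$ and $\delta=\min\{1,\varepsilon/\mu\}$. Let one period consist of $M^2$ steps $\mu$ followed by $M$ steps $2\mu+\varepsilon$. The frequency in (i) is $1/(M+1)$, and one period contributes $M^2\mu^2-M\varepsilon(2\mu+\varepsilon)$ to the series in (ii). Moreover,

$$\Theta=\frac{(1+\varepsilon/\mu)^{2M}}{M^2}.$$

For large $M$, both (i) and (ii) hold and $\Theta\ge C_\delta$. Take $A$ from Theorem 2.2 and put $S=I-A$. ∎

## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization,* arXiv:2309.16530.

[2] F. J. Aragón-Artacho and D. Torregrosa-Belén, *A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes,* arXiv:2108.01318.

[3] J.-B. Baillon and R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$,* Lecture Notes in Pure and Appl. Math., **178**, Dekker, 1996, 51–81.

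[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces,* 2nd ed., Springer, 2017.

[5] J. Bok and J. M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes,* arXiv:2412.05497.

[6] F. E. Browder and W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space,* J. Math. Anal. Appl., **20** (1967), 197–228.

[7] Y. Cai, A. Oikonomou and W. Zheng, *Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities,* arXiv:2204.09228.

[8] S. Y. Cho and S. M. Kang, *On the convergence of iterative sequences for a family of nonexpansive mappings and inverse-strongly monotone mappings,* An. Şt. Univ. Ovidius Constanţa, **19**(1) (2011), 49–66.

[9] P. L. Combettes and J. I. Madariaga, *A geometric framework for stochastic iterations,* preprint, 2025.

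[10] P. Giselsson, *Nonlinear forward-backward splitting with projection correction,* arXiv:1908.07449.

[11] B. Goujaud, A. Dieuleveut and A. Taylor, *Counter-examples in first-order optimization: a constructive approach,* IEEE Control Syst. Lett., **7** (2023).

[12] B. Grimmer, *Provably faster gradient descent via long steps,* SIAM J. Optim., **34** (2024).

[13] H. Iiduka and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings,* Nonlinear Anal., **61** (2005), 341–350.

[14] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent,* arXiv:2611.30100.

[15] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen,* Fund. Math., **22** (1934), 77–108.

[16] G. Marino and H. K. Xu, *Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces,* J. Math. Anal. Appl., **329** (2007), 336–346.

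[17] J. von Neumann, *Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes,* Math. Nachr., **4** (1951), 258–281.

[18] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces,* Nonlinear Anal., **75** (2012), 742–750.

[19] K. Shimoji and W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications,* Taiwanese J. Math., **5** (2001), 387–404.

[20] W. Takahashi and M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings,* J. Optim. Theory Appl., **118** (2003), 417–428.

[21] Y. Yao and J. C. Yao, *On modified iterative method for nonexpansive mappings and monotone mappings,* Appl. Math. Comput., **186** (2007), 1551–1558.

[22] Y. Ye and K. Liu, *Silver rate is (almost) optimal for gradient descent,* arXiv:2609.09152.
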